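\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{indentfirst}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\def\X{\mathbb{X}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\F{\mathbb{F}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normo}[1]{\lVert #1\rVert_*}
\numberwithin{equation}{section}

\begin{document}
\title{A Short Proof of Lipschitz Properties of Objective and Value Functions
for Discounted Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the bounds of Feinberg and He on the changes
in objective functions, their derivatives, and the value function of a finite
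Markov decision process (MDP) when the discount factor changes. We obtain the
bounds with the same constants, for both the maximum norm and the span seminorm,
from one elementary comparison of two vectors. For value functions, the
comparison applies directly. For derivatives of any order, it is combined with
the binomial formula. The monotonicity theorems on which the original proof
rests become corollaries.
\end{abstract}

\section{Introduction}

This paper concerns the dependence of a finite discounted Markov decision process
(MDP) on its discount factor. Feinberg and He \cite[Theorems 4.1 and 4.3]{FH}
bounded the increments, between any two discount factors, of objective functions,
of all their derivatives, and of the value function. Their proof follows these
functions along the interval between the two discount factors. It establishes
one-sided differentiability of norms and seminorms, derives monotonicity from
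differential inequalities, and integrates the resulting estimates. For the value
function, it then adds the bounds over subintervals on which optimal policies do
not change. We compare the two endpoints directly and need none of these steps.

Section~\ref{secp} contains the definitions and our only lemma.
Section~\ref{secinc} proves the main results. Theorem~\ref{obj} is
\cite[Theorem 4.1]{FH}. Its proof rests on the following observation: if $M$ is
the quotient of resolvents that carries an objective function from one discount
factor to another, then $M^{n+1}$ does the same for its $n$-th derivative. One
bound on $M-I$ therefore covers all orders. Theorem~\ref{val} is
\cite[Theorem 4.3]{FH}. It follows from the lemma and the optimality equation,
independently of Theorem~\ref{obj}.

Section~\ref{secmon} collects consequences, which the main proofs do not use.
Corollaries~\ref{mon} and \ref{order} recover the other three theorems of
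\cite{FH}, namely Theorems 3.4, 3.5, and 3.10. Remark~\ref{inf} treats infinite
state and action sets with bounded rewards, a case of the extension proposed in
\cite[Section 5]{FH}.

The tools come from earlier work. The last step of Lemma~\ref{key} is a standard
computation for nonexpansive operators. It appears in the proof of
\cite[Proposition 5.1]{SV}, where Sorin and Vigeral recall it as known. That
three-line computation already yields Theorem~\ref{val}(a), and we claim no
further simplification of this one inequality. The first step of the lemma is the
classical argument for Dobrushin's inequality \cite{Dob} and for span contraction
of the optimality operator \cite[Proposition 6.6.1 and Theorem 6.6.6]{Put}. For
$n=0,$ the use of $M$ amounts to the resolvent identity; see
\cite[Sections 3.1 and 4.1]{TRMV} for MDPs. Formula \eqref{invariant} is a
rearrangement of \cite[Lemma 3.1]{FH}. Our contribution is the reduction of all
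four bounds, including those for seminorms and higher derivatives, to the same
comparison. Apart from the optimality equation, everything we use about MDPs is
proved below.

\section{Definitions and a Preliminary Result}\label{secp}

We keep the notation of \cite{FH}. Let $\N=\{0,1,\ldots\}.$ An MDP is given by a
set $\X$ of $m$ states, finite nonempty action sets $A_x,$ one-step rewards
$r(x,a),$ and transition probabilities $p(z|x,a).$ A \textbf{deterministic
policy} $\phi$ assigns an action $\phi(x)\in A_x$ to each state $x,$ and $\F$ is
the set of such policies. The column vector $r(\phi)$ has entries $r(x,\phi(x)),$
and the stochastic matrix $P(\phi)$ has rows $p(\cdot|x,\phi(x)).$ Inequalities,
maxima, and minima of vectors are taken entrywise.

For a \textbf{discount factor} $\alpha\in[0,1),$ the \textbf{objective function}
of $\phi,$ its normalized derivatives, and the \textbf{value function} are
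\[
v_\alpha^\phi:=\sum_{t=0}^\infty\alpha^tP^t(\phi)r(\phi)
=[I-\alpha P(\phi)]^{-1}r(\phi),\qquad
u_{n,\alpha}^\phi:=\frac1{n!}\frac{d^n}{d\alpha^n}v_\alpha^\phi,\qquad
V_\alpha:=\max_{\phi\in\F}v_\alpha^\phi.
\]
The \textbf{optimality equation} \cite[Section 6.2]{Put} says that
\begin{equation}\label{opt}
V_\alpha\ge r(\phi)+\alpha P(\phi)V_\alpha
\quad\text{for all $\phi\in\F,$ with equality for some $\phi\in\F.$}
\end{equation}

For $f\in\R^m,$ let $\norm{f}:=\max_x|f(x)|$ and
$\normo{f}:=\max_xf(x)-\min_xf(x).$ The \textbf{Dobrushin coefficients} of a
policy and of the MDP are
\[
\gamma_\phi:=1-\min_{x,y\in\X}\sum_{z\in\X}
\min\{p(z|x,\phi(x)),p(z|y,\phi(y))\},\qquad
\gamma:=\max_{\phi\in\F}\gamma_\phi.
\]
Given $\alpha,\beta\in[0,1)$ and $c\in[0,1],$ we write
\begin{equation}\label{eps}
\varepsilon_c:=\frac{c|\beta-\alpha|}{1-c\max\{\alpha,\beta\}},
\qquad\text{so that}\qquad
1+\varepsilon_c=\frac{1-c\min\{\alpha,\beta\}}{1-c\max\{\alpha,\beta\}}.
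\end{equation}
This number is symmetric in $\alpha$ and $\beta.$

The following lemma is the comparison behind both main theorems. The letter $N$
stands for either the norm or the seminorm.

\begin{lem}\label{key}
Let $\alpha,\beta\in[0,1),$ $\phi,\psi\in\F,$ and $f,g\in\R^m$ satisfy
\begin{equation}\label{between}
P(\phi)(\beta g-\alpha f)\le g-f\le P(\psi)(\beta g-\alpha f).
\end{equation}
Then $N(g-f)\le\varepsilon_cN(f)$ for $(N,c)=(\norm{\cdot},1)$ and for
$(N,c)=(\normo{\cdot},\gamma).$ If $\psi=\phi,$ this also holds for
$(N,c)=(\normo{\cdot},\gamma_\phi).$
\end{lem}

\begin{proof}
Put $d:=g-f$ and $w:=\beta g-\alpha f.$ We first check that $N(d)\le cN(w).$ For
the norm this follows from \eqref{between}, since all entries of $P(\phi)w$ and
$P(\psi)w$ lie in $[-\norm{w},\norm{w}].$

For the seminorm, choose $x,y\in\X$ with $\normo{d}=d(x)-d(y).$ We may assume
$x\ne y,$ since otherwise $\normo{d}=0.$ Then $\mu:=p(\cdot|x,\psi(x))$ and
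$\nu:=p(\cdot|y,\phi(y))$ are two rows of $P(\sigma),$ where $\sigma$ agrees with
$\psi$ at $x$ and with $\phi$ elsewhere. Note that $\sigma=\phi$ if $\psi=\phi.$
With $\lambda:=\min\{\mu,\nu\},$ the rows $\mu-\lambda$ and $\nu-\lambda$ are
nonnegative and have the same sum $s\le\gamma_\sigma\le c.$ By \eqref{between},
\begin{equation}\label{dob}
d(x)-d(y)\le\mu w-\nu w=(\mu-\lambda)w-(\nu-\lambda)w
\le s\max_zw(z)-s\min_zw(z)\le c\normo{w}.
\end{equation}

Since $w=\beta d+(\beta-\alpha)f,$ in every case
\[
N(d)\le cN(w)\le c\beta N(d)+c|\beta-\alpha|N(f).
\]
Hence $N(d)\le\frac{c|\beta-\alpha|}{1-c\beta}N(f)\le\varepsilon_cN(f).$
\end{proof}

\section{Bounds on Increments of Objective Functions, their Derivatives, and
Value Functions}\label{secinc}

The first theorem covers the objective function of a fixed policy and all its
derivatives.

\begin{thm}[{\cite[Theorem 4.1]{FH}}]\label{obj}
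For all $n\in\N,$ $\phi\in\F,$ and $\alpha,\beta\in[0,1),$
\begin{enumerate}[(a)]
\item $\norm{u_{n,\beta}^\phi-u_{n,\alpha}^\phi}\le
\left[\left(\frac{1-\min\{\alpha,\beta\}}{1-\max\{\alpha,\beta\}}\right)^{n+1}
-1\right]\min\left\{\norm{u_{n,\alpha}^\phi},\norm{u_{n,\beta}^\phi}\right\};$
\item $\normo{u_{n,\beta}^\phi-u_{n,\alpha}^\phi}\le
\left[\left(\frac{1-\gamma_\phi\min\{\alpha,\beta\}}
{1-\gamma_\phi\max\{\alpha,\beta\}}\right)^{n+1}-1\right]
\min\left\{\normo{u_{n,\alpha}^\phi},\normo{u_{n,\beta}^\phi}\right\}.$
\end{enumerate}
\end{thm}

\begin{proof}
Let $P:=P(\phi),$ and let $(N,c)$ be $(\norm{\cdot},1)$ for (a) and
$(\normo{\cdot},\gamma_\phi)$ for (b). Differentiating
$(I-\theta P)v_\theta^\phi=r(\phi)$ gives
$(I-\theta P)u_{k,\theta}^\phi=Pu_{k-1,\theta}^\phi$ for each $k\ge1,$ and
therefore
\begin{equation}\label{invariant}
(I-\theta P)^{n+1}u_{n,\theta}^\phi=P^nr(\phi),\qquad\theta\in[0,1).
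\end{equation}
The right-hand side does not depend on $\theta.$ Since $I-\alpha P$ and
$I-\beta P$ commute,
\[
u_{n,\beta}^\phi=M^{n+1}u_{n,\alpha}^\phi,\qquad\text{where}\quad
M:=(I-\beta P)^{-1}(I-\alpha P).
\]
For every $f\in\R^m,$ the vector $g:=Mf$ satisfies $g-f=P(\beta g-\alpha f).$
Thus $N((M-I)f)\le\varepsilon_cN(f)$ by Lemma~\ref{key} with $\psi=\phi.$ The
binomial formula for $M^{n+1}=[I+(M-I)]^{n+1}$ now gives
\[
N(u_{n,\beta}^\phi-u_{n,\alpha}^\phi)
\le\sum_{k=1}^{n+1}\binom{n+1}{k}N\bigl((M-I)^ku_{n,\alpha}^\phi\bigr)
\le\bigl[(1+\varepsilon_c)^{n+1}-1\bigr]N(u_{n,\alpha}^\phi).
\]
Exchanging $\alpha$ and $\beta$ gives the same bound with $N(u_{n,\beta}^\phi)$
on the right. By \eqref{eps}, these are the stated inequalities.
\end{proof}

The second theorem covers the value function.

\begin{thm}[{\cite[Theorem 4.3]{FH}}]\label{val}
For all $\alpha,\beta\in[0,1),$
\begin{enumerate}[(a)]
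\item $\norm{V_\beta-V_\alpha}\le\frac{|\beta-\alpha|}{1-\max\{\alpha,\beta\}}
\min\{\norm{V_\alpha},\norm{V_\beta}\};$
\item $\normo{V_\beta-V_\alpha}\le
\frac{\gamma|\beta-\alpha|}{1-\gamma\max\{\alpha,\beta\}}
\min\{\normo{V_\alpha},\normo{V_\beta}\}.$
\end{enumerate}
\end{thm}

\begin{proof}
Let $\phi$ and $\psi$ give equality in \eqref{opt} at $\alpha$ and at $\beta,$
respectively. Subtracting the relations \eqref{opt} at the two discount factors,
first for $\phi$ and then for $\psi,$ we get
\[
P(\phi)(\beta V_\beta-\alpha V_\alpha)\le V_\beta-V_\alpha
\le P(\psi)(\beta V_\beta-\alpha V_\alpha).
\]
By Lemma~\ref{key}, $\norm{V_\beta-V_\alpha}\le\varepsilon_1\norm{V_\alpha}$ and
$\normo{V_\beta-V_\alpha}\le\varepsilon_\gamma\normo{V_\alpha}.$ Exchanging
$\alpha$ and $\beta$ gives the same bounds with $V_\beta$ on the right.
\end{proof}

\section{Monotonicity and Estimation in Discount Factors}\label{secmon}

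The monotonicity properties, which precede the bounds on increments in
\cite{FH}, now follow from the triangle inequality.

\begin{cor}[{\cite[Theorems 3.5 and 3.10]{FH}}]\label{mon}
Let $n\in\N$ and $\phi\in\F.$ The functions
\[
(1-\theta)^{j(n+1)}\norm{u_{n,\theta}^\phi},\qquad
(1-\theta\gamma_\phi)^{j(n+1)}\normo{u_{n,\theta}^\phi},\qquad
(1-\theta)^{j}\norm{V_\theta},\qquad
(1-\theta\gamma)^{j}\normo{V_\theta}
\]
of $\theta\in[0,1)$ are (a) non-increasing for $j=1;$ (b) non-decreasing for
$j=-1.$
\end{cor}

\begin{proof}
Each function has the form $(1-c\theta)^{jk}N(h_\theta),$ where $(h_\theta,k)$ is
$(u_{n,\theta}^\phi,n+1)$ or $(V_\theta,1).$ For $\alpha\le\beta,$ put
$\rho:=(1-c\alpha)/(1-c\beta).$ Theorems~\ref{obj} and \ref{val} imply
\[
|N(h_\beta)-N(h_\alpha)|\le(\rho^k-1)\min\{N(h_\alpha),N(h_\beta)\}.
\]
So $N(h_\beta)\le\rho^kN(h_\alpha),$ which is (a), and
$N(h_\alpha)\le\rho^kN(h_\beta),$ which is (b).
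\end{proof}

The next corollary compares derivatives of different orders at one discount
factor.

\begin{cor}[{\cite[Theorem 3.4]{FH}}]\label{order}
For all $\phi\in\F,$ $\alpha\in[0,1),$ and integers $0\le k\le n,$
\begin{enumerate}[(a)]
\item $\norm{u_{n,\alpha}^\phi}\le
\left(\frac1{1-\alpha}\right)^{n-k}\norm{u_{k,\alpha}^\phi};$
\item $\normo{u_{n,\alpha}^\phi}\le
\left(\frac{\gamma_\phi}{1-\alpha\gamma_\phi}\right)^{n-k}
\normo{u_{k,\alpha}^\phi}.$
\end{enumerate}
\end{cor}

\begin{proof}
Divide the bounds of Theorem~\ref{obj} for the order $i$ by
$(i+1)(\beta-\alpha),$ and let $\beta\downarrow\alpha.$ With $(N,c)$ as in the
proof of that theorem, this gives
$N(u_{i+1,\alpha}^\phi)\le\frac{c}{1-c\alpha}N(u_{i,\alpha}^\phi).$ Apply this
for $i=k,\ldots,n-1.$
\end{proof}

\begin{rem}\label{inf}
Let $\X$ be a measurable space, let the sets $A_x$ be arbitrary and nonempty, and
let $r$ be bounded. Define $\norm{\cdot}$ and $\normo{\cdot}$ on bounded
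measurable functions by suprema and infima. Let $\gamma$ be the supremum of
$|p(B|x,a)-p(B|y,b)|$ over $x\ne y,$ $a\in A_x,$ $b\in A_y,$ and measurable $B.$
Define $\gamma_\phi$ in the same way with $A_x$ replaced by $\{\phi(x)\}.$
Lemma~\ref{key} remains true if \eqref{between} is replaced by
\[
\inf_{a\in A_x}\int w(z)\,p(dz|x,a)\le d(x)\le
\sup_{a\in A_x}\int w(z)\,p(dz|x,a),\qquad x\in\X.
\]
Indeed, for all $x\ne y,$ $\mu=p(\cdot|x,a),$ and $\nu=p(\cdot|y,b),$ the
computation in \eqref{dob}, with $\lambda$ the largest measure below $\mu$ and
$\nu,$ gives $\mu w-\nu w\le\gamma\normo{w}.$ It remains to take suprema.

Consequently, Theorem~\ref{val} holds whenever $V_\alpha$ and $V_\beta$ are
bounded measurable solutions of the optimality equations
$V_\theta(x)=\sup_{a\in A_x}[r(x,a)+\theta\int V_\theta(z)\,p(dz|x,a)].$
Theorem~\ref{obj} holds, with the same proof, whenever $r(\phi)$ is measurable
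and $P(\phi)$ is a Markov kernel, because $[I-\theta P(\phi)]^{-1}$ is analytic
in the operator norm for $|\theta|<1.$
\end{rem}

\section{Conclusion}

The five theorems of \cite{FH} follow from one comparison between two discount
factors. The argument uses no information about optimal policies, or about norms
of objective functions, at intermediate discount factors. For this reason it
also applies to the infinite models in Remark~\ref{inf}. Models with unbounded
rewards are not covered, and a natural next question is which of the bounds have
useful versions in weighted norms and seminorms.

\begin{thebibliography}{9}
\bibitem{Dob} R.~L. Dobrushin. Central limit theorem for nonstationary Markov
chains.~I. \emph{Theory of Probability and Its Applications}, 1:65--80, 1956.

\bibitem{FH} E.~A. Feinberg and G.~He. Differential properties of objective and
value functions for discounted Markov decision processes with finite state and
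action sets. arXiv:2610.39326, 2026.

\bibitem{Put} M.~L. Puterman. \emph{Markov Decision Processes: Discrete
Stochastic Dynamic Programming}. Wiley, New York, 1994.

\bibitem{SV} S.~Sorin and G.~Vigeral. Operator approach to values of stochastic
games with varying stage duration. \emph{International Journal of Game Theory},
45:389--410, 2016. Numbering as in arXiv:1502.04000.

\bibitem{TRMV} Y.~Tang, M.~Rowland, R.~Munos, and M.~Valko. Taylor expansion of
discount factors. In \emph{Proceedings of the 38th International Conference on
Machine Learning}, 2021. arXiv:2106.06170.
\end{thebibliography}
\end{document}
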